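# Exact optimal residuals for split equality problems in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a split equality problem, two parties each hold a convex constraint and are coupled by an equation $Ax=By$ in a space $X$. We determine the smallest residual they can certify after $n$ messages, for deterministic protocols with unrestricted local computation, when a solution with $\|Ax\|\le1$ exists. For separable reflexive $X$ and arbitrary finite messages, it equals a constant $\gamma_n(X)$ defined by weakly convergent trees. This constant is exactly $1/n$ in $\ell_p$, $1<p<\infty$, and in some spaces with no uniformly convex renorming. For uniformly convex $X$ and constraints generated by subsets of a known $m$-point set, the optimum for messages of $O(\log m)$ bits, with $n$ fixed, is the same constant of an ultrapower of $X$. We also construct a uniformly convex, uniformly smooth space without the UMD property in which residual $O(1/n)$ is attained, on all finite-dimensional subspaces, with an arbitrarily slowly growing number of rounded vectors per message. When $\gamma_n(X)\to0$, we combine the optimal residual, up to any positive excess, with strong convergence to the viscosity solution for demicontractive mappings on separable Hilbert spaces.

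**Keywords:** Split equality problem, demicontractive mapping, communication complexity, weakly convergent tree, UMD space.

**2020 MSC:** 47J25, 46B06, 46B08, 68Q11, 90C25.

## 1. Introduction

Let $C$ and $Q$ be closed convex subsets of real Hilbert spaces $H_1$ and $H_2$. Let $A:H_1\to X$ and $B:H_2\to X$ be bounded linear operators into a real Banach space. The split equality problem is to

$$\text{find } x\in C,\ y\in Q\ \text{ such that } Ax=By. \tag{1.1}$$

Its solution set is denoted by $\Gamma$. The case $B=I$ is the split feasibility problem of Censor and Elfving [6], studied in Banach spaces by Schöpfer, Schuster and Louis [22].

In 2013, Moudafi and Al-Shemas [17] treated (1.1) for fixed-point sets and a Hilbert space $X$. In 2016, Zhao and Wang [26] obtained strong convergence by adding contractions $f_1,f_2$. In 2017, Wang and Fang [24] took $C=\bigcap_iF(U_i)$ and $Q=\bigcap_jF(T_j)$ for finite families of demicontractive mappings. Assuming demiclosedness and contraction constants below $1/\sqrt2$, they proved strong convergence to the *viscosity solution*. This is the point $u^*=(x^*,y^*)\in\Gamma$ with

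$$\langle u^*-f(u^*),u-u^*\rangle\ge0\quad(u\in\Gamma),\qquad f(x,y)=(f_1x,f_2y). \tag{1.2}$$

In these methods the two sides work separately and interact through the coupling space. This raises a basic question: how small can any method make the residual with $n$ exchanges, and which property of $X$ decides it?

In Hilbert spaces, splitting methods give the order $1/n$; see Davis and Yin [7]. Lower bounds for related distributed problems were proved under span restrictions by Arjevani and Shamir [1] and by Luo, Rodomanov and Stich [14]. Unrestricted protocols for intersecting convex hulls were studied in [4, 12], with bounds that depend on the dimension.

We obtain exact values, with no span restriction. Protocols are deterministic, local computation is free, and the residual must be certified (Definition 2.1).

- For separable reflexive $X$ and arbitrary finite messages, the optimum is the tree constant $\gamma_n(X)$ (Theorem 3.4).
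- For uniformly convex $X$, polytopes from a known finite dictionary, and messages logarithmic in its size, the optimum is $\gamma_n(X_{\mathcal U})$, where $X_{\mathcal U}$ is an ultrapower (Theorem 3.5). The constant in the message length depends on $X$, $n$ and the tolerance.
- A martingale argument gives the order $1/n$ in UMD spaces. We show that UMD is not necessary, even when the number of vectors per message grows arbitrarily slowly (Theorem 3.8).

Theorem 3.9 then returns to (1.2).

Several tools are borrowed. Weak trees and their games come from [15, 19]. The lower bounds use pointer chasing [18], which was embedded in planar convex geometry in [12]. Lemma 3.6 uses Burkholder's method [5]; see [8, 23] for related algorithmic uses of special functions. Theorem 3.8 builds on the lattices of Bourgain [3] and Qiu [21].

## 2. Preliminaries

We write $B_X$ for the closed unit ball, $\rightharpoonup$ for weak convergence, and $d(z,K)$ for distance, with $d(z,\emptyset)=\infty$. Throughout, $n\ge1$.

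Suppose that a bound for $\|Ax\|$ at some solution of (1.1) is known. After scaling, the bound is $1$. The closures $K_1$ of $A(C)\cap B_X$ and $K_2$ of $B(Q)\cap B_X$ then meet. This leads to the following model.

**Definition 2.1.** Party $i$ knows a closed convex set $K_i\subset B_X$, $i=1,2$. In an *$n$-message protocol* the parties alternately send $n$ finite binary strings in total, party 1 first. Each string is an arbitrary function of the sender's set and the earlier strings. The receiver of the last string outputs $z\in X$ and $e\in[0,\infty]$. For every pair of sets we require

$$d(z,K_1)+d(z,K_2)\le e.$$

The *accuracy* is the supremum of $e$ over pairs with $K_1\cap K_2\neq\emptyset$. The infimum of the accuracies is denoted by $\mathcal E_n(X)$.

*Remark 2.2.* The number $e$ plays the role of the residual of a feasible pair. In a separable space, an uncertified output can be certified by one more message, containing approximations of $z$ and of its distance to the sender's set. Empty sets are allowed for convenience; one bit suffices to report them.

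Let $I=\mathbb N$ or $I=\{1,\dots,N\}$. A *node* is a word $u$ over $I$ of length $|u|\le n$, and a *leaf* is a word of length $n$. We write $v|t$ for the initial segment of length $t$, and $v\wedge v'$ for the longest common initial segment.

**Definition 2.3.** Put

$$\operatorname{gap}(z_0,\dots,z_n)=\operatorname{dist}\big(\operatorname{conv}\{z_t:t\text{ even}\},\ \operatorname{conv}\{z_t:t\text{ odd}\}\big).$$

A *weak tree* is a family $(z_u)\subset B_X$, with $I=\mathbb N$, such that $z_{ui}\rightharpoonup z_u$ as $i\to\infty$ whenever $|u|<n$. Define

$$\gamma_n(X)=\sup_{\text{weak trees}}\ \inf_{v\in\mathbb N^n}\operatorname{gap}(z_{v|0},\dots,z_{v|n}).$$

**Definition 2.4.** A *$\gamma$-array* over $I$ consists of $z_v\in B_X$, $w_v\in B_{X^*}$ and $s_v\in\mathbb R$, for $v\in I^n$, such that for all leaves $v,v'$,

$$\langle w_v,z_{v'}\rangle\ge s_v+\gamma\ \text{ if }|v\wedge v'|\text{ is even},\qquad \langle w_v,z_{v'}\rangle\le s_v\ \text{ if it is odd}.$$

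Fix a free ultrafilter $\mathcal U$ on $\mathbb N$.

**Lemma 2.5.**

(i) ([16, Section 2.8]) In a reflexive space, every point in the weak closure of a bounded set is the weak limit of a sequence from that set.

(ii) ([9]) If $X$ is uniformly convex, then $X_{\mathcal U}$ is reflexive and its dual is $(X^*)_{\mathcal U}$.

(iii) (Maurey's lemma [20]) Let $X$ have nontrivial type, as every uniformly convex space does, and let $\delta>0$. There is $k=k(X,\delta)$ such that, for every $\Delta\subset B_X$, each point of $\operatorname{conv}\Delta$ is within $\delta$ of an average of $k$ points of $\Delta$.

The UMD constant $\beta(X)$ is the supremum of the norms on $L^2(X)$ of all martingale transforms by signs. The space is *UMD* if $\beta(X)<\infty$. Let $\beta_n(X)$ be the least constant such that

$$\Big\|\sum_{t=1}^n(-1)^t(g_t-g_{t-1})\Big\|_{L^2(X)}\le\beta_n(X)\|g_n\|_{L^2(X)}$$

for all martingales on finite probability spaces. Then $\beta_n(X)\le\min\{\beta(X),2n\}$.

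A *finite lattice* $E$ is $\mathbb R^k$ with a norm for which the unit vector basis is normalized and $1$-unconditional. The space $E(Z)$ is $Z^k$ with norm $\|(\|z_i\|)_i\|_E$. Let $\mathbb E_t$ denote the dyadic conditional expectations. Let $s(E)$ be the least constant such that, for all finite families of dyadic functions $g_i$ and times $t_i$,

$$\Big\|\Big(\sum_i|\mathbb E_{t_i}g_i|^2\Big)^{1/2}\Big\|_{L^2(E)}\le s(E)\Big\|\Big(\sum_i|g_i|^2\Big)^{1/2}\Big\|_{L^2(E)}. \tag{2.1}$$

The analogous constant for any family of operators is called its *$\ell^2$-bound*. For $0<\theta\le\frac12$ put $G_\theta=\ell_p^2(\ell_q^2)$, where $1/p=(1+\theta)/2$ and $1/q=(1-\theta)/2$. Let $G_\theta^0=\mathbb R$ and $G_\theta^{m+1}=G_\theta(G_\theta^m)$.

**Lemma 2.6.** *The following hold with an absolute constant $c$.*

(i) ([10, Section 4.2]) Dyadic martingales suffice to compute $\beta(X)$. For independent random signs $r_i$, Stein's inequality $\|\sum r_i\mathbb E_{t_i}g_i\|_{L^2(X)}\le\beta(X)\|\sum r_ig_i\|_{L^2(X)}$ holds.

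(ii) ([11, Section 2.3]) Let a family of operators on a finite-dimensional Banach function space $Z$ have $\ell^2$-bound $s$, and let $g,h\in Z$. There is a weight $w\ge0$ such that the operators have norm at most $cs$ on $L^2(w)$, while $\|g\|_{L^2(w)}\le c\|g\|_Z$ and $\|h\|_Z\le c\|h\|_{L^2(w)}$.

(iii) ([25]) For a positive weight $w$, dyadic martingale transforms by signs have norm at most $c[w]$ on $L^2(w)$, where $[w]=\sup_t\|\mathbb E_tw\cdot\mathbb E_t(w^{-1})\|_\infty$.

(iv) ([21]) For each $\theta$, $\beta(G_\theta^m)\to\infty$ as $m\to\infty$.

## 3. Main results

Let $X$ be separable and reflexive, and let $\varepsilon>\gamma_n(X)$. Choose $\delta>0$ with $\gamma_n(X)+4\delta<\varepsilon$. Fix a countable set $D\subset B_X$ and a map $\pi:B_X\to D$ with $\|\pi z-z\|\le\delta$. The ball is weakly compact and metrizable. Hence there is a countable family $\mathcal O$ of weakly closed subsets of $B_X$ that contains a weak neighbourhood base at every point.

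For $\sigma\in D^t$, define by backward recursion

$$W(\sigma)=\begin{cases}\{z\in B_X:\operatorname{gap}(\sigma,\pi z)\ge\varepsilon-2\delta\},&t=n,\\ \{z\in B_X: z\text{ is in the weak closure of }W(\sigma,\pi z)\},&0\le t<n.\end{cases}$$

These sets do not depend on $K_1,K_2$.

**Algorithm 3.1.** Each message is a finite list of pairs $(\sigma,O)$. The initial list is $\{(\emptyset,B_X)\}$. To form the next message, the party holding $K$ treats each pair $(\sigma,O)$ of the current list as follows.

1. For every $c\in K\cap O$, choose a weak neighbourhood $O_c\in\mathcal O$ of $c$ disjoint from $W(\sigma,\pi c)$.
2. Choose finitely many $O_c$ that cover $K\cap O$, and put the corresponding pairs $((\sigma,\pi c),O_c)$ in the new list.

After $n$ messages, the receiver chooses a listed pair $(\sigma,O)$ and a point $c$ of its own set in $O$. It outputs $e=\varepsilon$ and a point $z$ of the convex hull of the even-indexed entries of $(\sigma,\pi c)$ at which the gap is attained. If there is no such $c$, it outputs $z=0$, $e=\infty$.

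Two lemmas will show that no protocol does better.

**Lemma 3.2.** *If $Z$ is reflexive and $0<\gamma<\gamma_n(Z)$, then $Z$ contains a $\gamma$-array over $\mathbb N$.*

*Proof.* Take a weak tree whose branches all have gap at least $\gamma'>\gamma$. For each leaf $v$, separation gives $w_v\in B_{Z^*}$ and $s_v$ such that $\langle w_v,z_{v|t}\rangle$ is at least $s_v+\gamma'$ for even $t$ and at most $s_v$ for odd $t$. Pass to subsequences of children, starting at depth $n-1$ and working up. This gives $w_u$ at all nodes with $w_{ui}\rightharpoonup w_u$.

Put $\dot z_{ui}=z_{ui}-z_u$ and $\dot z_\emptyset=z_\emptyset$, and define $\dot w_u$ likewise. Given $\eta>0$, select a new infinitely branching tree one node at a time, parents before children. At each stage only finitely many nodes have been selected, and $\dot z_{ui},\dot w_{ui}\rightharpoonup0$. We can therefore ensure that $|\langle\dot w_u,\dot z_{u'}\rangle|\le\eta$ for all distinct selected nodes.

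For selected leaves $v,v'$, the vector $z_{v'}-z_{v\wedge v'}$ is a sum of increments at nodes off the branch of $v$. Hence

$$|\langle w_v,z_{v'}-z_{v\wedge v'}\rangle|\le n(n+1)\eta.$$

For small $\eta$ we obtain a $\gamma$-array by increasing each $s_v$ by $n(n+1)\eta$. $\square$

**Lemma 3.3.** *Suppose that $X$ contains a $\gamma$-array over $I$. Consider an $n$-message protocol that is valid for closed convex hulls of subsets of $\{z_v\}$. Its accuracy is at least $\gamma$ in each of the following cases:*

(i) $I=\mathbb N$;

(ii) $I=\{1,\dots,N\}$ *and each message has at most $b\le N/4-3$ bits.*

*Proof.* Party 2 owns the nodes of even depth and party 1 those of odd depth. An input assigns a pointer in $I$ to each internal node that the party owns, and a bit to each leaf that it owns. Let $L_i$ consist of the leaves whose branches follow all pointers of party $i$ lying on them and, if $i$ owns the leaves, whose bit is $1$. Put $K_i=\overline{\operatorname{conv}}\{z_v:v\in L_i\}$.

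Let $v^*$ be the leaf reached by following all pointers. If its bit is $1$, the sets meet. If its bit is $0$, then $|v\wedge v^*|$ is even on $L_1$ and odd on $L_2$. In that case $w_{v^*}$ shows that $d(z,K_1)+d(z,K_2)\ge\gamma$ for every $z$. It thus suffices to find two pairs of inputs, differing in this bit, with the same transcript and the same input for the last receiver.

For $t=0,\dots,n$ we construct a node $u$ of depth $t$, a transcript of $t$ messages, and sets $P,R$ of data on the subtree rooted at $u$. The set $R$ belongs to the owner of $u$. The set $P$ belongs to the other party, who acts next. Each element has a chosen extension to a full input that is consistent with the transcript and with the path to $u$.

In case (i), both sets will contain all possible data. In case (ii), $P$ will have density at least $1/4$, and $R$ density greater than $1/2$. At the root we take all inputs.

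Let $t<n$. The speaker's data form a product over the children of $u$, and the next message partitions $P$ into classes. Let $R_i$ be the set of restrictions to the subtree at $ui$ of those elements of $R$ that point to $ui$.

In case (i), enumerate the classes by $\mathbb N$. For some $i$, the $i$th class projects onto the whole $i$th factor. Otherwise, choosing a missing coordinate for each $i$ would give an element in no class. Fix this message and this child, and call the projection $P_i$. The set $R_i$ also contains all possible data.

In case (ii), fix a class of density at least $2^{-b-3}$, with projections $P_i$. The product of their densities is at least $2^{-b-3}$. So at most $b+3\le N/4$ of them have density at most $1/2$. The densities of the $R_i$ have mean greater than $1/2$, so at least $N/3$ of them are at least $1/4$. Choose $i$ for which $P_i$ has density greater than $1/2$ and $R_i$ has density at least $1/4$.

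In both cases we continue at $ui$ with $(P,R)$ replaced by $(R_i,P_i)$. At depth $n$, the set $P$ is nonempty and $R$ contains both values of the bit. Their extensions give the required inputs. $\square$

**Theorem 3.4.** *For every separable reflexive Banach space $X$ and every $n\ge1$,*

$$\mathcal E_n(X)=\gamma_n(X).$$

*For each $\varepsilon>\gamma_n(X)$, Algorithm 3.1 is well defined and has accuracy $\varepsilon$.*

*Proof.* **Step 1.** *The set $W(\emptyset)$ is empty.*

Suppose that $z_\emptyset\in W(\emptyset)$. By Lemma 2.5(i), it is a weak limit of points $z_i\in W(\pi z_\emptyset)$. Repeating this argument gives a weak tree whose rounded branches have gap at least $\varepsilon-2\delta$. Its branches then have gap at least $\varepsilon-4\delta>\gamma_n(X)$, a contradiction.

**Step 2.** *Every list has the following properties:*

(a) $O\cap W(\sigma)=\emptyset$ for each listed pair;

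(b) the entries $\sigma_0,\sigma_2,\dots$ are within $\delta$ of $K_1$, and $\sigma_1,\sigma_3,\dots$ are within $\delta$ of $K_2$;

(c) the listed sets $O$ cover $K_1\cap K_2$.

Step 1 gives these properties initially. If $c\in K\cap O$, then $c\notin W(\sigma)$, so $O_c$ exists. A finite subcover exists because $K\cap O$ is weakly compact. The new list satisfies (a)–(c) by construction. Since $D$ and $\mathcal O$ are countable, it is encoded by a finite string.

**Step 3.** *Accuracy and optimality.*

If the receiver finds $c$, then (a) gives $\operatorname{gap}(\sigma,\pi c)<\varepsilon-2\delta$. By (b), its output satisfies $d(z,K_1)+d(z,K_2)\le\varepsilon$. By (c), it finds $c$ whenever the sets meet. Thus $\mathcal E_n(X)\le\gamma_n(X)$. Lemmas 3.2 and 3.3(i) give the reverse inequality. $\square$

We next restrict the length of the messages. A *dictionary* is a finite set $\Delta\subset B_X$ known to both parties. A protocol *for $\Delta$* need only handle convex hulls of subsets of $\Delta$, as in [4].

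**Theorem 3.5.** *Let $X$ be uniformly convex and $n\ge1$.*

(i) *If $\varepsilon>\gamma_n(X_{\mathcal U})$, there is $L=L(X,n,\varepsilon)$ such that every dictionary with at most $m$ points, $m\ge2$, has an $n$-message protocol of accuracy at most $\varepsilon$ with at most $L\log m$ bits per message.*

(ii) *If $0<\varepsilon<\gamma_n(X_{\mathcal U})$, then for every $m$ there is a dictionary with at most $m$ points for which every $n$-message protocol with at most $m^{1/n}/4-4$ bits per message has accuracy at least $\varepsilon$.*

*Proof.* For (ii), Lemmas 2.5(ii) and 3.2 give an array in $X_{\mathcal U}$ with constant greater than $\varepsilon$. Restrict it to $N=\lfloor m^{1/n}\rfloor$ letters. Only finitely many inequalities remain, so suitable representatives form an $\varepsilon$-array in $X$. Apply Lemma 3.3(ii).

For (i), fix $\gamma$ with $\gamma_n(X_{\mathcal U})<\gamma<\varepsilon$.

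**Step 1.** *Neighbourhoods of bounded complexity suffice.*

Let $r\in\mathbb N$. Call a tuple $(z_0,\dots,z_n)$ in $B_X$ *$r$-bad* if its gap is at least $\gamma$. For $t<n$, call $\sigma=(z_0,\dots,z_t)$ $r$-bad if, for all $w_1,\dots,w_r\in B_{X^*}$, it has an $r$-bad extension $(\sigma,z)$ with $\max_j|\langle w_j,z-z_t\rangle|\le1/r$.

We claim that for some $r$ no tuple of length one is $r$-bad. Suppose otherwise. Call a tuple in $X_{\mathcal U}$ bad if it is represented by a sequence whose $r$th term is $r$-bad. Then a bad tuple of length one exists.

Take a bad tuple ending in $z_t$, $t<n$, and finitely many functionals on $X_{\mathcal U}$. Represent them by Lemma 2.5(ii) and apply the definition coordinatewise. This gives a bad extension by a point $z$ such that all these functionals vanish at $z-z_t$. So $z_t$ is in the weak closure of the set of its bad continuations. Lemma 2.5(i) now yields a weak tree with all gaps at least $\gamma$, a contradiction.

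Fix such an $r$, and call the tuples that are not $r$-bad *good*. Every good $\sigma=(z_0,\dots,z_t)$ with $t<n$ has a seminorm $p_\sigma=\max_{j\le r}|\langle w_j,\cdot\rangle|$ such that $(\sigma,z)$ is good whenever $z\in B_X$ and $p_\sigma(z-z_t)\le1/r$. Fix these seminorms in advance.

**Step 2.** *A uniform covering bound.*

Put $\eta=1/(4r)$. Let $K\subset B_X$ be nonempty, closed and convex, and assign a seminorm $p_c$ of the above form to each $c\in K$. We show that $K$ is covered by at most $\Lambda=\Lambda(X,r)$ of the sets $\{z:p_c(z-c)<\eta\}$.

Take the point $c$ of least norm in $K$. The part it leaves uncovered is a union of $2r$ closed convex sets. Any point $z$ of this part has $\|z-c\|\ge\eta$, and hence $\|z\|\ge\eta/2$. With $\delta_X$ the modulus of convexity,

$$\|c\|\le\|(c+z)/2\|\le(1-\delta_X(\eta))\|z\|\le\|z\|-\eta\delta_X(\eta)/2.$$

Repeat the construction on each nonempty piece. The least norm rises by a fixed amount at each level, so the recursion has bounded depth.

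**Step 3.** *The protocol.*

Let $\delta=\min\{\eta,(\varepsilon-\gamma)/2\}$. By Lemma 2.5(iii), each $c\in\operatorname{conv}\Delta$ has a rounding $\pi c\in B_X$, within $\delta$, described by $k\lceil\log_2m\rceil$ bits. Put $O(\emptyset)=B_X$ and

$$O(\sigma)=\{z\in B_X:p_\sigma(z-z_t)\le2\eta\}.$$

If $c\in O(\sigma)$, then $(\sigma,\pi c)$ is good. If this tuple has length at most $n$, then $O(\sigma,\pi c)$ contains every $z\in B_X$ with $p_{(\sigma,\pi c)}(z-c)<\eta$.

Run Algorithm 3.1 with $O_c=O(\sigma,\pi c)$, choosing the covers by Step 2. Goodness replaces property (a), and properties (b) and (c) are unchanged. The accuracy is therefore at most $\varepsilon$. Only the tuples need be sent, and each message contains at most $\Lambda^n$ of them. $\square$

The constant $L$ may grow quickly with $n$. To obtain much shorter messages in a particular space, we need two auxiliary results. Put $a_0=a_n=1/n$ and $a_t=2/n$ for $0<t<n$. The even weights sum to $1$, and so do the odd ones.

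**Lemma 3.6.** *Let $Y$ be a $d$-dimensional normed space with $\beta_n(Y)\le M$, where $M\ge1$. Let $K_1,K_2\subset B_Y$ be nonempty, closed and convex. With $n$ messages of $O(d\log(2Mn))$ bits, the parties can alternately choose $c_0,\dots,c_n$ in their own sets so that, if the sets meet,*

$$\Big\|\sum_t(-1)^ta_tc_t\Big\|\le2M/n.$$

*Proof.* For $1\le k\le n+1$ define

$$u_k(z,\eta)=\sup\mathbb E\Big[\Big\|\eta+\sum_{t=k}^n(-1)^th_t\Big\|^2-M^2\Big\|z+\sum_{t=k}^nh_t\Big\|^2\Big],$$

where the supremum is over mean-zero martingale differences on finite probability spaces. Then $u_{k+1}\le u_k$, $u_1(z,0)\le0$, and $u_k$ is convex in $\eta$. Randomly choosing between two difference sequences at time $k$ shows that $h\mapsto u_k(z+h,\eta+(-1)^kh)$ is concave for $k\le n$. In particular, $u_1(z,\eta)+u_1(z+2\eta,-\eta)\le2u_1(z+\eta,0)\le0$. Hence

$$-M^2\|z\|^2\le u_k(z,\eta)\le M^2\|z+2\eta\|^2. \tag{3.1}$$

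Let $\lambda_0=\lambda_{n+1}=0$, $\lambda_k=(-1)^k$ otherwise, and $u_0=u_1$. Put

$$v_k(z,\eta)=u_k(z,\eta+\lambda_kz),\qquad b_k=\lambda_{k-1}-\lambda_k=(-1)^{k-1}na_{k-1}.$$

For $k\ge1$, the function $v_k$ is concave in $z$ and convex in $\eta$, and $v_k(z,\eta+b_kz)\le v_{k-1}(z,\eta)$. Define $\varphi_k(\xi,\eta)=\sup_{z\in B_Y}[v_k(z,\eta)-\langle\xi,z\rangle]$.

The state $(\xi,\eta)\in Y^*\times Y$ starts at zero. At step $k$, the party holding $K$ takes a saddle point $(c_{k-1},z')$ of

$$\min_{c\in K}\max_{z\in K}\ [v_k(z,\eta+b_kc)-\langle\xi,z\rangle].$$

Comparison with $c=z'$ shows that the value is at most $\varphi_{k-1}(\xi,\eta)$. Set $\eta'=\eta+b_kc_{k-1}$. By optimality of $z'$, some supergradient $\xi'$ of $v_k(\cdot,\eta')$ at $z'$ satisfies $\langle\xi'-\xi,z-z'\rangle\le0$ on $K$. So, for $z\in K$,

$$\varphi_k(\xi',\eta')+\langle\xi',z\rangle=v_k(z',\eta')+\langle\xi',z-z'\rangle\le\varphi_{k-1}(\xi,\eta)+\langle\xi,z\rangle. \tag{3.2}$$

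For $k\le n$, the party sends $(\xi',\eta')$ rounded within $\tau=1/(n(2\Lambda+2))$, where $\Lambda=M^2(4n+10)^2$. All states then have $\|\eta\|\le2n+1$. By (3.1), $|v_k|\le\Lambda$ for $\|z\|\le2$ and $\|\eta\|\le2n+2$. Thus $\|\xi'\|\le2\Lambda$, and $\varphi_k$ is $2\Lambda$-Lipschitz in $\eta$ on the relevant ball. The volume bound for nets gives the stated message length, and the roundings add at most $1$ in total to (3.2).

Sum (3.2) at a point of $K_1\cap K_2$, using $\varphi_0(0,0)\le0$. The final state satisfies $\|\eta\|^2-M^2\le1$. Hence $\|\sum_kb_kc_{k-1}\|\le\sqrt{M^2+1}+n\tau\le2M$. $\square$

So UMD is sufficient for the order $1/n$ with short messages. The next lemma is used to show that it is not necessary. Part (ii) adapts Qiu's tensoring argument [21].

**Lemma 3.7.** *Let $E,F$ be finite lattices. There is an absolute constant $c_0\ge1$ such that:*

(i) $s(E)\le\beta(E(\ell_2))\le c_0s(E)^2$;

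(ii) $\lim_{J\to\infty}s(E(\ell_2^J(F)))\ge s(E)s(F)$;

(iii) *for each $\theta\in(0,\frac12]$ there is $m$ with $3\le s(G_\theta^m)\le6$.*

*Proof.* (i) The first inequality is Stein's inequality applied to the functions $g_i\otimes e_i$. For the second, let $\Omega$ be a finite dyadic space and $Z=L^2(\Omega;E(\ell_2^J))$. The operators $\mathbb E_t$ have $\ell^2$-bound at most $s(E)$ on $Z$. Apply Lemma 2.6(ii) to $g\in Z$ and a martingale transform $h$ of $g$.

Since $\mathbb E_0$ is bounded on $L^2(w)$, each coordinate of $w$ is either identically zero or positive on $\Omega$. In the second case its characteristic is $[w]=\sup_t\|\mathbb E_t\|^2_{L^2(w)}\le c^2s(E)^2$. Applying Lemma 2.6(iii) in each coordinate gives $\|h\|_Z\le c^5s(E)^2\|g\|_Z$.

(ii) Take nearly extremal families $(g_i,t_i)$ for $E$ and $(h_l,t'_l)$ for $F$ in (2.1). For each $i$ and each $\mu\le J$, introduce an independent copy $\omega^{i,\mu}$ of the signs on which the $h_l$ depend. Reveal these copies one after another between the outer signs numbered $t_i$ and $t_i+1$. Consider the functions

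$$J^{-1/2}\,g_i(\omega)\otimes e_{i,\mu}\otimes h_l(\omega^{i,\mu}),$$

each conditioned at the moment when $t'_l$ signs of $\omega^{i,\mu}$ have been revealed. Conditioning replaces $g_i$ by $\mathbb E_{t_i}g_i$ and $h_l$ by $\mathbb E_{t'_l}h_l$.

The pointwise norm of the square function of this family is

$$\Big\|\Big(\sum_iA_i|g_i|^2\Big)^{1/2}\Big\|_E,\qquad A_i=\frac1J\sum_\mu\Big\|\Big(\sum_l|h_l(\omega^{i,\mu})|^2\Big)^{1/2}\Big\|_F^2.$$

By the law of large numbers, its $L^2$ norm tends to the product of the two original square-function norms. The same holds after conditioning. Since $s(E(\ell_2^J(F)))$ increases with $J$, (ii) follows.

(iii) Fubini's theorem gives $s(\ell_2^J(E))=s(E)$. The identity between $G_\theta$ and $\ell_2^4$ has distortion at most $2$, so $s(G_\theta^{m+1})\le2s(G_\theta^m)$. This sequence starts at $1$ and is unbounded by (i) and Lemma 2.6(iv). $\square$

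**Theorem 3.8.** *There is an absolute constant $c_1$ with the following property. Let $\omega(n)\ge1$ and $\omega(n)\to\infty$. Then there is a uniformly convex, uniformly smooth Banach lattice $X$ that is not UMD and such that, for all $n$, every $d$-dimensional subspace of $X$ has an $n$-message protocol of accuracy at most $c_1/n$ with at most $c_1\omega(n)\,d\log(2n)$ bits per message.*

*Proof.* **Step 1.** *Construction.*

Start with $F_0=\mathbb R$ and $\theta_1=1/2$. Given $F_{j-1}$, of dimension $k_j$, with $j\ge2$, choose $0<\theta_j\le\theta_{j-1}/2$ so small that

$$\omega(n)\ge k_j^{2k_j}\quad\text{whenever }2n>2^{1/\theta_j}. \tag{3.3}$$

For each $j\ge1$, Lemma 3.7 gives $m_j$ and $J_j\ge j$ such that

$$E_j=\ell_2^{J_j}(G_{\theta_j}^{m_j}),\qquad F_j=F_{j-1}(E_j)$$

satisfy $s(E_j)\le6$ and $s(F_j)\ge2s(F_{j-1})$.

Embed $F_{j-1}$ in $F_j$ by $x\mapsto x\otimes e_1$, and let $X$ be the completion of the union. This lattice is $4/3$-convex and $4$-concave with constants $1$. It is therefore uniformly convex and uniformly smooth [13, Theorem 1.f.1]. It contains $F_j(\ell_2^J)$ isometrically for all $j$ and $J$. By Lemma 3.7(i), $\beta(X)\ge2^j$ for all $j$, so $X$ is not UMD.

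**Step 2.** *The part of $X$ that matters for $n$ messages.*

Let $j\ge1$ be least with $(2n)^{\theta_{j+1}}\le2$, and let $k=\dim F_{j-1}$. Then $k^{2k}\le\omega(n)$: this is trivial for $j=1$ and follows from (3.3) otherwise. Write $X=F_{j-1}(Z)$, where $Z$ is the completed union of the spaces $E_j(E_{j+1}(\cdots E_l))$.

Put $\theta=\theta_{j+1}$. Every exponent $p$ occurring after $E_j$ has the form $1/p=(1-\theta)/2+\theta/\tilde p$ with $\tilde p\in[1,\infty]$. Apply the Riesz–Thorin theorem for mixed norms [2] to the complexified finite stages, keeping the exponents of $E_j$ fixed. It gives

$$\beta_n(Z)\le\beta(E_j(\ell_2))^{1-\theta}(2n)^\theta\le72c_0=:M.$$

**Step 3.** *A small family of norms.*

For $\alpha,\rho\in\{1/k,2/k,\dots,1\}^k$ put

$$\|z\|_{\alpha,\rho}^2=\sum_{i=1}^k\frac{\rho_i}{\alpha_i}\|z_i\|_Z^2.$$

There are at most $\omega(n)$ such norms, and each has $\beta_n\le M$.

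If $z\in B_X$ and $w\in B_{X^*}$, then $\|z_i\|,\|w_i\|\le1$ and $\sum_i\|z_i\|\|w_i\|\le1$. Round these component norms upward to obtain $\alpha_i$ and $\rho_i$. Then $\sum_i\alpha_i\rho_i\le4$, so

$$\|z\|_{\alpha,\rho}\le2,\qquad\|w\|_{\alpha,\rho}^*\le2. \tag{3.4}$$

**Step 4.** *The protocol.*

On the given subspace, run Lemma 3.6 in parallel for all the norms $\frac12\|\cdot\|_{\alpha,\rho}$. In each run intersect $K_1,K_2$ with the corresponding unit ball, and abandon the run if either set becomes empty. Also transmit the points $c_0,\dots,c_{n-1}$ of each run, rounded within $1/n$ in the norm of $X$.

Let $P_i\subset K_i$ be the convex hull of all points chosen by party $i$. Suppose $z\in K_1\cap K_2$. For any $w\in B_{X^*}$, the run given by (3.4) produces $p_1\in P_1$ and $p_2\in P_2$ with $\langle w,p_1-p_2\rangle\le8M/n$. By separation, $\operatorname{dist}(P_1,P_2)\le8M/n$.

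The receiver finds a closest pair in the two rounded hulls. It outputs one of these points, with $e$ equal to their distance plus $2/n$, or $e=\infty$ if a hull is empty. This bound is always valid. It is at most $(8M+4)/n$ when the sets meet. $\square$

We now return to the problem of [24]. Fixed-point sets of demicontractive mappings are closed and convex [24, Lemma 2.7].

**Theorem 3.9.** *Let $H_1,H_2$ be separable Hilbert spaces, and let $X$ be separable and reflexive with $\gamma_n(X)\to0$. Let the parties know $C=\bigcap_iF(U_i)$ and $Q=\bigcap_jF(T_j)$, respectively, for demicontractive $U_i,T_j$. Let $A,B$ and contractions $f_1,f_2$, with any constant $\rho<1$, be known to both. Assume $\Gamma\ne\emptyset$ and $\|Ax^*\|\le1$, where $u^*=(x^*,y^*)$ solves (1.2).*

*Choose null sequences $\varepsilon_n>\gamma_n(X)$ and $\delta_n>0$. Then for each $n$, an exchange of $n$ finite messages lets the last receiver determine $u_n=(x_n,y_n)$ such that*

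$$\|Ax_n-By_n\|\le\varepsilon_n,\qquad d(u_n,C\times Q)\le\delta_n,\qquad u_n\to u^*\ \text{strongly}.$$

*Proof.* Let $D_1'\times D_1''=H_1\times H_2$. For $j\ge2$, let $D_j'\times D_j''$ enumerate the products of closed balls with positive rational radii and centres in fixed countable dense sets. For all $j\le n$, run Algorithm 3.1 in parallel, with an accuracy smaller than $\varepsilon_n$, on the closures of

$$A(C\cap D_j')\cap B_X\quad\text{and}\quad B(Q\cap D_j'')\cap B_X.$$

To each chosen $c$, party 1 attaches a point of the countable dense set that is close to some $x\in C\cap D_j'$ with $Ax$ close to $c$. Party 2 does likewise. Let $P_n$ be the product of the convex hulls of these points, including the receiver's final ones. Put

$$\Gamma_n=\{(x,y)\in P_n:\|Ax-By\|\le\varepsilon_n\}.$$

If the approximations are fine enough, all of $P_n$ lies within $\delta_n$ of $C\times Q$. Moreover, if $j\le n$ and $u^*\in D_j'\times D_j''$, then run $j$ supplies a point of $\Gamma_n$ within $\delta_n$ of that product. Thus $\Gamma_n$ is nonempty, compact and convex, and there are $v_n\in\Gamma_n$ with $v_n\to u^*$.

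Let $u_n$ be the fixed point of the contraction $P_{\Gamma_n}f$, and put $G=I-f$. Then

$$(1-\rho)\|u_n-v_n\|^2\le\langle Gu_n-Gv_n,u_n-v_n\rangle\le\langle Gv_n,v_n-u_n\rangle.$$

Hence $(u_n)$ is bounded. Its weak cluster points lie in $\Gamma$, because $\varepsilon_n,\delta_n\to0$. By (1.2), the right side has nonpositive upper limit, so $u_n\to u^*$. $\square$

*Remark 3.10.* These results compare with [24, Theorem 3.3] as follows.

(a) The coupling space need not be a Hilbert space, and the best possible residual is identified for every $n$.

(b) The lower bounds already apply to metric projections. Take $H_1=H_2=\ell_2(I^n)$ and $Ae_v=Be_v=\kappa_vz_v$, with positive square-summable $\kappa_v$. The nonempty sets in Lemma 3.3 come from the projections onto $\overline{\operatorname{conv}}\{e_v/\kappa_v:v\in L_i\}$.

(c) Theorem 3.9 needs neither $\rho<1/\sqrt2$ nor demiclosedness. In exchange, each party has full access to its own fixed-point set, whereas [24] only evaluates the mappings.

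## 4. Examples

**Example 4.1.** Let $X$ be reflexive with a finite-dimensional decomposition of unconditional constant $K$. Then $\mathcal E_n(X)\le K/n$.

Indeed, every weak tree has a branch $z_0,\dots,z_n$ along which $z_0$ and the increments are arbitrarily close to successive blocks. Since

$$\sum_{t=0}^n(-1)^ta_tz_t=\frac1n\sum_{t=1}^n(-1)^t(z_t-z_{t-1}),$$

its gap is at most $K/n$ plus an arbitrarily small error.

**Example 4.2.** Let $X$ be an $\ell_p$-sum, $1<p<\infty$, of a sequence of nonzero finite-dimensional spaces. Then $\mathcal E_n(X)=1/n$.

The upper bound is Example 4.1. For the lower bound, choose unit vectors $e_u$ in distinct summands and put $z_u=n^{-1/p}\sum_{t=1}^{|u|}e_{u|t}$. On their span, the functional $n^{1/p-1}\sum_{t=1}^n(-1)^te^*_{v|t}$ has norm one. It takes the values $0$ and $-1/n$ alternately along the branch $v$.

This covers $\ell_2$ and all the spaces $\ell_p$, $1<p<\infty$. It also covers $(\sum_k\ell_\infty^k)_{\ell_2}$, which has no uniformly convex renorming.

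**Example 4.3.** Reflexivity alone gives no rate. Let $X_n$ be $\ell_2$ over the nonempty nodes, with the equivalent norm

$$\max\Big\{n^{-1/2}\|x\|_2,\ \sup_v\Big|\sum_{t=1}^n(-1)^tx(v|t)\Big|\Big\}.$$

The vectors $z_u=\sum_{t=1}^{|u|}e_{u|t}$ form a weak tree with all gaps at least $1$. So $X=(\sum_nX_n)_{\ell_2}$ has $\mathcal E_n(X)\ge1$ for every $n$.

**Example 4.4.** In Theorem 3.5, a space that is not UMD can have exactly the Hilbert value. Let $X=(\sum_kG_{\theta_k}^{m_k})_{\ell_2}$, where $\theta_k\downarrow0$ and $\beta(G_{\theta_k}^{m_k})\ge k$. As in Theorem 3.8, $X$ is uniformly convex and not UMD.

Interpolation gives $\|x+y\|^2+\|x-y\|^2\le2^{1+\theta_k}(\|x\|^2+\|y\|^2)$ on the tail starting at the $k$th summand. Hence the elements of $X_{\mathcal U}$ represented by sequences that are weakly null along $\mathcal U$ form a Hilbert space $H$, and $X_{\mathcal U}=X\oplus_2H$. Every tree lies in a separable subspace, so Example 4.2 gives $\gamma_n(X_{\mathcal U})=1/n$.

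## 5. Conclusion

For deterministic protocols with unrestricted local computation, the best certified residual of a split equality problem is determined by weakly convergent trees. For arbitrary finite messages and a separable reflexive coupling space, these are the trees of the space itself. For logarithmic messages over finite dictionaries in a uniformly convex space, they are the trees of its ultrapower. The order $1/n$ does not require the UMD property, even with an arbitrarily slowly growing number of vectors per message.

We have not bounded the local work or treated randomized protocols. We also leave open whether Theorem 3.8 holds with $\omega$ bounded.

## References

[1] Y. Arjevani, O. Shamir, *Communication complexity of distributed convex learning and optimization*, arXiv:1506.01900.

[2] A. Benedek, R. Panzone, *The spaces $L^p$, with mixed norm*, Duke Math. J., **28** (1961), 301–324.

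[3] J. Bourgain, *Some remarks on Banach spaces in which martingale difference sequences are unconditional*, Ark. Mat., **21** (1983), 163–168.

[4] M. Braverman, G. Kol, S. Moran, R. R. Saxena, *Near optimal distributed learning of halfspaces for two parties*, Proc. COLT, (2021).

[5] D. L. Burkholder, *Boundary value problems and sharp inequalities for martingale transforms*, Ann. Probab., **12** (1984), 647–702.

[6] Y. Censor, T. Elfving, *A multiprojection algorithm using Bregman projections in a product space*, Numer. Algorithms, **8** (1994), 221–239.

[7] D. Davis, W. Yin, *Convergence rate analysis of several splitting schemes*, arXiv:1406.4834.

[8] D. J. Foster, A. Rakhlin, K. Sridharan, *ZigZag: A new approach to adaptive online learning*, arXiv:1704.04010.

[9] S. Heinrich, *Ultraproducts in Banach space theory*, J. Reine Angew. Math., **313** (1980), 72–104.

[10] T. Hytönen, J. van Neerven, M. Veraar, L. Weis, *Analysis in Banach Spaces, Vol. I*, Springer, (2016).

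[11] N. J. Kalton, E. Lorist, L. Weis, *Euclidean structures and operator theory in Banach spaces*, Mem. Amer. Math. Soc., **288** (2023).

[12] D. M. Kane, R. Livni, S. Moran, A. Yehudayoff, *On communication complexity of classification problems*, arXiv:1711.05893.

[13] J. Lindenstrauss, L. Tzafriri, *Classical Banach Spaces II*, Springer, (1979).

[14] R. Luo, A. Rodomanov, S. U. Stich, *Efficient gradient methods for distributed saddle problems*, arXiv:2605.18604.

[15] B. Maurey, V. D. Milman, N. Tomczak-Jaegermann, *Asymptotic infinite-dimensional theory of Banach spaces*, Oper. Theory Adv. Appl., **77** (1995), 149–175.

[16] R. E. Megginson, *An Introduction to Banach Space Theory*, Springer, (1998).

[17] A. Moudafi, E. Al-Shemas, *Simultaneous iterative methods for split equality problem*, Trans. Math. Program. Appl., **1** (2013), 1–11.

[18] N. Nisan, A. Wigderson, *Rounds in communication complexity revisited*, SIAM J. Comput., **22** (1993), 211–219.

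[19] E. Odell, Th. Schlumprecht, *Trees and branches in Banach spaces*, Trans. Amer. Math. Soc., **354** (2002), 4085–4108.

[20] G. Pisier, *Remarques sur un résultat non publié de B. Maurey*, Séminaire d'Analyse Fonctionnelle, École Polytechnique, (1980–1981).

[21] Y. Qiu, *On the UMD constants for a class of iterated $L_p(L_q)$ spaces*, J. Funct. Anal., **263** (2012), 2409–2429.

[22] F. Schöpfer, T. Schuster, A. K. Louis, *An iterative regularization method for the solution of the split feasibility problem in Banach spaces*, Inverse Problems, **24** (2008), 055008.

[23] J. Sherman, *Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow*, Proc. STOC, (2017).

[24] Y. Wang, X. Fang, *Viscosity approximation methods for the multiple-set split equality common fixed-point problems of demicontractive mappings*, J. Nonlinear Sci. Appl., **10** (2017), 4254–4268.

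[25] J. Wittwer, *A sharp estimate on the norm of the martingale transform*, Math. Res. Lett., **7** (2000), 1–12.

[26] J. Zhao, S. Wang, *Viscosity approximation methods for the split equality common fixed point problem of quasi-nonexpansive operators*, Acta Math. Sci. Ser. B Engl. Ed., **36** (2016), 1474–1486.
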